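\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{dfnz}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\cl}{\overline{\mathcal{R}}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\Di}{\mathcal{D}_{\mathrm{iso}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{The expressive power of regularization graphs --- Universality and its obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
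\maketitle

\begin{abstract}
We study which functionals are Mosco limits of regularization graphs assembled from prescribed operators and convex functionals, with any finite number of auxiliary variables coupled by constant matrices. By means of a duality principle, we determine these limits for building blocks of total variation type on $L^p(\Omega)$, where $\Omega\subset\R^d$ is a bounded Lipschitz domain, $1<p<\infty$ and $p\le d/(d-1)$. Although all coefficients are constant, partial derivatives and the Radon norm generate every lower semicontinuous seminorm. We characterize the convex integrands that generate all nonnegative, convex, lower semicontinuous functionals vanishing at zero. Isotropic building blocks on tensor fields of all orders generate all lower semicontinuous seminorms that share the symmetries of $\Omega$ if and only if some point of $\Omega$ is fixed by no nontrivial symmetry. In the plane, this excludes exactly discs and annuli. As a consequence, bilevel learning over regularization graphs can match every such convex regularizer whose reconstructions are unique and integrable, for any bounded forward operator, quadratic discrepancy and square-integrable data. We give no bound on the size of the graphs.

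\vskip .3truecm \noindent Key words: Regularization graph, total generalized variation, Mosco convergence, universal approximation, bilevel optimization.

\vskip .1truecm \noindent 2020 Mathematics Subject Classification: 49J45, 65J20, 41A65.
\end{abstract}

\section{Introduction}

Many successful regularization functionals for inverse problems are made of very few ingredients. The total variation (TV) \cite{ROF}, its infimal convolution with second-order TV \cite{CL}, the total generalized variation (TGV) \cite{BKP} and models based on divergence, curl and shear \cite{BBG} use only derivatives, constant matrices, the Radon norm and minimization over auxiliary variables. Bredies, Carioni and Holler \cite{BCH} turned this construction principle into the framework of \emph{regularization graphs}. They proved that it leads to well-posed problems, and proposed to learn the structure of the graph from data.

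This raises the question of what can be learned in this way. Once the building blocks are fixed, which regularizers are approximated by sufficiently large graphs, and which remain out of reach?

A prototypical functional of the kind we consider is
\begin{equation}\label{eq:proto}
S(u)=\inf\Big\{\sum_{k}\pi_k\int_\Omega\psi\big((B\nabla w+Aw)_k\big)\ \Big|\ w=(w_1,\dots,w_N),\ w_1=u,\ B'\nabla w+A'w=0\Big\},
\end{equation}
with constant matrices $A,B,A',B'$, weights $\pi_k>0$ and one fixed convex integrand $\psi$. The energy in \eqref{eq:proto} is local, does not depend on the position, and comes without boundary conditions. One might expect the limits of such functionals to retain a trace of these properties. We show that they do not.

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $1<p<\infty$ with $p\le d/(d-1)$, and call \emph{regularizer} a convex, lower semicontinuous $R:L^p(\Omega)\to[0,\infty]$ with $R(0)=0$. With limits understood in the sense of Mosco \cite{Mosco}, the main results are as follows.
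\begin{itemize}
\item For $\psi=|\cdot|$, every regularizer that is a seminorm is a limit of functionals \eqref{eq:proto}. A convex, coercive $\psi:\R\to[0,\infty)$ with $\psi(0)=0$ generates \emph{all} regularizers if and only if it satisfies no nontrivial inequality $\psi(at)\le b\psi(t)$. An example is $\psi(t)=e^t-1-t$ (Theorem~\ref{thm:psi}).
\item Admit only isotropic blocks: the gradient, $O(d)$-equivariant maps between tensor spaces of any order, and Euclidean Radon norms. These generate all lower semicontinuous seminorms that are invariant under the symmetry group of $\Omega$ if and only if some point of $\Omega$ has trivial stabilizer (Theorem~\ref{thm:iso}). They are thus universal on a square, but not on a disc.
\item The blocks of TGV alone, of all orders, are far from universal (Proposition~\ref{prop:tgv}).
\end{itemize}
All three statements come from one principle: the obstructions to approximation are the linear maps that commute with the given operators and decrease the given functionals on average. Theorem~\ref{thm:closure} proves this for general building blocks on duals of separable Banach spaces, provided that the root space is reflexive and each space carries a real-valued building block.

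\medskip
\noindent\textbf{Contribution of the paper in relation to the state of the art.}
The works \cite{DSV,DFL,BCH} prove that optimal weights or operators exist within a given architecture. They do not describe what architectures of growing size can express. Approximation results for convex regularizers are known for polyhedral norms on $\R^n$ \cite{UD}, for input-convex networks \cite{CSZ} and for convex Lipschitz functionals on Hilbert spaces \cite{Kr}. There, the approximants are not required to be local or to have constant coefficients, and it is this requirement that causes the difficulty here. Closest in spirit are the closure theorems of Camar-Eddine and Seppecher \cite{CS1,CS2} for quadratic diffusion and elasticity energies. They rely on strongly varying coefficients, which are not available to us.

Our duality principle adapts an idea from valued constraint satisfaction, where expressibility over a finite domain is characterized by \emph{fractional polymorphisms} through Farkas' lemma \cite{CCJ}. We borrow the name, and the device of using the values of an unknown polymorphism as auxiliary variables. A parallel in Banach space theory is the duality of Kwapie\'n and Hernandez between spaces and vector-valued inequalities; see \cite{Kw,dlS}. The last step in the proof of Proposition~\ref{prop:rigid} follows Wendel's argument for multipliers of group algebras \cite{We}. The criterion on $\psi$ plays the role of the non-polynomiality criterion for activation functions \cite{LLPS}, and the influence of the boundary resembles an effect observed in convolutional networks \cite{KG}. To our knowledge, the closure theorems below are new.

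\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:not} introduces dictionaries of building blocks. Section~\ref{sec:alg} shows that polymorphisms obstruct approximation, and Section~\ref{sec:clo} proves the converse. Sections~\ref{sec:const} and~\ref{sec:iso} compute the polymorphisms of differential dictionaries. Section~\ref{sec:bil} treats bilevel learning. The Appendix contains the obstruction on highly symmetric domains.

\section{Notation and assumptions}\label{sec:not}

We recall the setting of \cite[Section 2]{BCH}. A regularization graph is a finite tree $(V,E)$ with root $\hat n$. Its nodes and edges carry dual Banach spaces $X_n$, $X_e$ with weak* sequentially compact balls, together with:
\begin{itemize}
\item convex, coercive, weak* lower semicontinuous $\Psi_n:X_n\to[0,\infty]$ with $\Psi_n(0)=0$;
\item for $e=(n,m)$, a weak* closed linear operator $\Theta_e$ from $X_e$ to $X_m$ with finite-dimensional kernel, such that $\operatorname{dist}(w,\ker\Theta_e)\le C\|\Theta_ew\|$ on $\dom\Theta_e$;
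\item for $e=(n,m)$, a weak* continuous linear $\Phi_e:X_e\to X_n$ and a weight $\alpha_e\ge0$.
\end{itemize}
With $n^-$ the parent of $n$, the associated functional is
\begin{equation}\label{eq:graph}
S(u)=\inf_{w_e\in\dom\Theta_e}\ \sum_{n\in V}\Psi_n\Big(\Theta_{(n^-,n)}w_{(n^-,n)}-\sum_{(n,m)\in E}\alpha_{(n,m)}\Phi_{(n,m)}w_{(n,m)}\Big),
\end{equation}
where the incoming term at the root is $u$. It is convex and weak* lower semicontinuous \cite[Sections 2 and 4]{BCH}. We write $\mI_A$ for the indicator functional of a set $A$, and $\triangle$ for infimal convolution.

\begin{dfnz}[Dictionary]
A \emph{dictionary} $\D$ consists of
\begin{enumerate}[label=(D\arabic*)]
\item a family $(X_s)_s$ of duals of separable Banach spaces, with a distinguished reflexive member $X=X_o$;
\item a set of weak* closed linear operators between these spaces, including the identities;
\item a set of convex, coercive, weak* lower semicontinuous functionals $\Psi:X_s\to[0,\infty]$ with $\Psi(0)=0$.
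\end{enumerate}
A \emph{graph over $\D$} is a regularization graph with root space $X$ and the following properties. Its spaces are finite products of spaces $X_s$. Its operators are block matrices whose entries are finite linear combinations of operators in $\D$, defined where all occurring operators are. Each node functional is a sum, over the factors of the node space, of terms $\mI_{\{0\}}$ or $c\Psi$ with $c>0$ and $\Psi\in\D$. The set of associated functionals is denoted by $\Rc(\D)$.
\end{dfnz}

By the Krein--\v{S}mulian theorem, weak* closedness of convex sets in $X_s$ can be tested with sequences or with nets. The summation and splitting units of \cite[Section 3.1]{BCH} show that $\Rc(\D)$ is stable under sums and infimal convolutions.

Let $\Gamma(X)$ be the set of convex, lower semicontinuous $R:X\to[0,\infty]$ with $R(0)=0$. By a \emph{seminorm} we mean an $R\in\Gamma(X)$ with $R(tu)=|t|R(u)$ for $t\neq0$. A sequence $S_k$ \emph{Mosco converges} to $R$ if $R(u)\le\liminf_kS_k(u_k)$ whenever $u_k\rightharpoonup u$, and if every $u$ is the strong limit of some $u_k$ with $\limsup_kS_k(u_k)\le R(u)$. Our object of study is the set $\cl(\D)\subset\Gamma(X)$ of Mosco limits of sequences in $\Rc(\D)$.

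\subsection{Examples}\label{sec:ex}

In all examples, $\Omega\subset\R^d$ is a bounded, connected Lipschitz domain, $1<p<\infty$, $p(d-1)\le d$ and $X=L^p(\Omega)$. Derivatives are distributional and act from $L^p$ to the space $\M$ of finite Radon measures on $\Omega$, with maximal domain. We denote the polynomials by $\Pc$, and those of degree at most $N$ by $\Pc_N$.

\medskip\noindent\textbf{Partial derivatives and one integrand.}
Let $\psi:\R\to[0,\infty)$ be convex and coercive with $\psi(0)=0$. The dictionary $\D_\psi$ has the spaces $L^p(\Omega)$ and $\M(\Omega)$, the embedding of the first into the second, the operators $\partial_1,\dots,\partial_d$, and the single functional
\[
\Psi_\psi(v)=\int_\Omega\psi(v^a)\,dx+\int_\Omega\psi^\infty\Big(\frac{dv^s}{d|v^s|}\Big)\,d|v^s|,\qquad v=v^a\,dx+v^s\in\M(\Omega).
\]
Here $v^s$ is the singular part and $\psi^\infty(t)=\lim_{\tau\to\infty}\psi(\tau t)/\tau$. For weak* lower semicontinuity see \cite[Theorem 2.34]{AFP}. For $\psi=|\cdot|$, these are the blocks of anisotropic TV. We also use $\psi_0(t)=\operatorname{dist}(t,[0,1])$.

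\medskip\noindent\textbf{Isotropic blocks.}
A \emph{tensor type} is a finite-dimensional orthogonal representation $(F,\rho)$ of $O(d)$, for instance a direct sum of tensor powers of $\R^d$. The dictionary $\Di$ contains, for all tensor types, the spaces $L^p(\Omega,F)$ and $\M(\Omega,F)$, the embedding, the gradient with values in $\M(\Omega,F\otimes\R^d)$, all equivariant linear maps $F\to F'$ acting pointwise, and the Radon norm induced by the Euclidean norm of $F$. Adding $\Psi_{\psi_0}$ on scalar measures gives the dictionary $\Di^+$.

\medskip\noindent\textbf{The blocks of TGV.}
The dictionary $\D_{\mathrm{TGV}}$ contains the $L^p$ and measure spaces of symmetric tensor fields of all orders, the embeddings, the symmetrized gradients $\mathcal E$ and the Radon norms.

\section{Algebraic properties of graphs over a dictionary}\label{sec:alg}

It is convenient to define polymorphisms also on subspaces. A \emph{core} of $\D$ is a family of linear subspaces $C_s\subset X_s$ with the following property. For each $s$ there are finitely many operators $A_{s,r}\in\D$, from $X_s$ to spaces $X_{t(s,r)}$, and functionals $\Psi_{s,r}\in\D$ on these spaces, such that $C_s\subset\dom A_{s,r}$ and
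\begin{equation}\label{eq:core}
A_{s,r}C_s\subset C_{t(s,r)}\cap\dom\Psi_{s,r},\qquad \|v\|\le c_s\sum_r\|A_{s,r}v\|\quad\text{for }v\in\bigcap_r\dom A_{s,r}.
\end{equation}
By the embedding $\mathrm{BV}(\Omega)\subset L^p(\Omega)$, the polynomial fields form a core of $\D_\psi$, $\Di$ and $\Di^+$.

\begin{dfnz}[Polymorphism]
Let $C_s\subset X_s$ be linear subspaces. A \emph{polymorphism on $C=(C_s)_s$} consists of positive numbers $\lambda_1,\dots,\lambda_m$, $\mu_1,\dots,\mu_n$ and, for every $s$, linear maps $T_1,\dots,T_m:C_s^n\to X_s$ such that:
\begin{enumerate}[label=(P\arabic*)]
\item If $A\in\D$ acts from $X_s$ to $X_t$, $f\in(C_s\cap\dom A)^n$ and $Af:=(Af_j)_j\in C_t^n$, then $T_if\in\dom A$ and $AT_if=T_iAf$.
\item For every $\Psi\in\D$ on $X_s$ and every $f\in C_s^n$,
\begin{equation}\label{eq:poly}
\sum_{i=1}^m\lambda_i\Psi(T_if)\le\sum_{j=1}^n\mu_j\Psi(f_j).
\end{equation}
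\end{enumerate}
It is \emph{global} if $C_s=X_s$ for all $s$. A functional $R$ on $X$ \emph{obeys} the polymorphism if \eqref{eq:poly} holds with $R$ in place of $\Psi$ for all $f\in C_o^n$. We write $T_if=\sum_jT_{ij}f_j$.
\end{dfnz}

\begin{lemma}\label{lem:nec}
Every $R\in\cl(\D)$ obeys every global polymorphism whose maps $T_i:X^n\to X$ are bounded.
\end{lemma}
\begin{proof}
First let $S\in\Rc(\D)$ and $u\in X^n$, and choose edge variables in \eqref{eq:graph} for each $u_j$. Applying $T_i$ in every factor of every edge space gives edge variables for $T_iu$. By (P1), the resulting argument of each node functional is $T_i$ applied to the $n$ original arguments. Inequality \eqref{eq:poly} also holds for $\mI_{\{0\}}$, by linearity. Summing over all nodes and factors and taking infima shows that $S$ obeys the polymorphism.

Now let $S_k\to R$, and take recovery sequences $u_j^k\to u_j$. Then $T_iu^k\to T_iu$, so
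\[
\sum_i\lambda_iR(T_iu)\le\liminf_k\sum_i\lambda_iS_k(T_iu^k)\le\limsup_k\sum_j\mu_jS_k(u_j^k)\le\sum_j\mu_jR(u_j).\qedhere
\]
\end{proof}

As a first application, no graph made of TGV blocks, and no limit of such graphs, can leave a single oscillating pattern unpenalized unless it vanishes identically.

\begin{prop}\label{prop:tgv}
If $R\in\cl(\D_{\mathrm{TGV}})$ vanishes at some $u\notin\Pc$, then $R=0$.
\end{prop}
\begin{proof}
Let $q\in\Pc$ and $k>\deg q$. Choose a smooth, compactly supported tensor field $\eta$ with $\langle\mathcal E^ku,\eta\rangle=1$. For fields $v$ of order $j\le k$ set $Tv=\langle\mathcal E^{k-j}v,\eta\rangle\,\mathcal E^jq$, and set $Tv=0$ for higher orders. Since $\mathcal E^kq=0$, the map $T$ commutes with $\mathcal E$. Moreover $\|Tv\|_\M\le\mu\|v\|_\M$ with one constant $\mu$ for all orders. Lemma~\ref{lem:nec} gives $R(q)\le\mu R(u)=0$. The claim follows from the density of $\Pc$ and lower semicontinuity.
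\end{proof}

\section{The closure of a class of regularization graphs}\label{sec:clo}

In this section we prove a converse of Lemma~\ref{lem:nec}. We first reduce Mosco approximation to finitely many conditions. \emph{Test data} for $R\in\Gamma(X)$ consist of $\eps>0$, points $g_1,\dots,g_n\in\dom R$ with $n\ge1$, and affine minorants $\ell_i=\langle\phi_i,\cdot\rangle-b_i\le R$, $i=1,\dots,m$, with $\phi_i\in X^*$. Note that $b_i\ge0$.

\begin{lemma}\label{lem:mosco}
Let $R\in\Gamma(X)$ and $\mathcal S\subset\Gamma(X)$. Suppose that for all test data there are $S\in\mathcal S$ and $g_j'$, $\phi_i'$ within distance $\eps$ of $g_j$, $\phi_i$ such that
\[
S(g_j')\le R(g_j)+\eps,\qquad S\ge\langle\phi_i',\cdot\rangle-b_i-\eps\qquad\text{for all }i,j.
\]
Then $R$ is the Mosco limit of a sequence in $\mathcal S$.
\end{lemma}
\begin{proof}
Since $X$ is separable, there are minorants $(\ell_i)_{i\ge1}$ with supremum $R$, and points $(g_j)_{j\ge1}$ such that the pairs $(g_j,R(g_j))$ are dense in the graph of $R$ over $\dom R$. Let $S_k$ correspond to the first $k$ points and minorants and to $\eps=1/k$. If $u_k\rightharpoonup u$, then $(u_k)_k$ is bounded, and so $\liminf_kS_k(u_k)\ge\ell_i(u)$ for all $i$. For $u\in\dom R$, choose $j\le k$ with $(g_j,R(g_j))$ closest to $(u,R(u))$. The associated points $g_j'$ form a recovery sequence.
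\end{proof}

Fix a core $C$ and test data with $g=(g_1,\dots,g_n)\in C_o^n$. A \emph{fragment} consists of a finite subset $\F\ni g$ of the disjoint union of the $C_s^n$, and a finite set $\D'$ of operators and functionals in $\D$. Fragments are directed by inclusion. Given a fragment, let $Z$ be the vector space of families $z=(z_f)_{f\in\F}$, with $z_f\in X_s$ for $f\in C_s^n$, such that
\begin{itemize}
\item $\sum_fa_fz_f=0$ for every linear relation $\sum_fa_ff=0$ in a set $\F\cap C_s^n$;
\item $z_f\in\dom A$ and $Az_f=z_{Af}$ whenever $A\in\D'$ and $f,Af\in\F$.
\end{itemize}
Let $(\Psi_k,f^k)_k$ enumerate the pairs in $\D'\times\F$ for which all values $c_{kj}:=\Psi_k(f_j^k)$ are defined and finite.

\begin{lemma}[Finite certificates]\label{lem:cert}
Suppose that $R$ obeys all polymorphisms on the core $C$. Then there are a fragment, which may be required to contain a given one, and weights $\pi_k>0$ such that, for all $i,j$ and all $z\in Z$,
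\begin{equation}\label{eq:cert}
\sum_k\pi_kc_{kj}\le R(g_j)+2\eps,\qquad\sum_k\pi_k\Psi_k(z_{f^k})\ge\ell_i(z_g)-\eps.
\end{equation}
\end{lemma}
\begin{proof}
For a fragment containing the given one and $\delta\in(0,1]$, consider the linear inequalities
\begin{equation}\label{eq:system}
\sum_k\pi_k(c_{kj}+\delta)\le R(g_j)+\eps,\qquad\sum_k\pi_k\Psi_k(z_{f^k})\ge\ell_i(z_g)-\eps
\end{equation}
in the unknowns $\pi_k\ge0$. Here $z$ runs through the elements of $Z$ for which all $\Psi_k(z_{f^k})$ are finite. If one such system is solvable, a small increase of all $\pi_k$ gives \eqref{eq:cert}. Assume that none is.

The first group of inequalities defines a compact set, so each system has a finite unsolvable subsystem. Farkas' lemma yields multipliers $\mu_j,\lambda_l\ge0$ with total sum $1$, indices $i_l$ and elements $z^l\in Z$ such that
\[
\sum_l\lambda_l\Psi_k(z^l_{f^k})\le\sum_j\mu_jc_{kj}+\delta\ \text{ for all }k,\qquad\sum_l\lambda_l\ell_{i_l}(z^l_g)>\sum_j\mu_jR(g_j)+\eps.
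\]
By convexity, we may merge all $z^l$ with the same $i_l$ into their weighted mean. This leaves one pair $(\lambda_i,z^i)$ for each $i\le m$, where $z^i=0$ if $\lambda_i=0$. Fix $\eta>0$ with $\eta(\sum_ib_i+\sum_jR(g_j))\le\eps/2$. Replace $z^i$ by $\lambda_iz^i/(\lambda_i+\eta)$, and then increase all $\lambda_i$ and $\mu_j$ by $\eta$. As $\Psi_k(0)=0$, we obtain $\lambda_i,\mu_j\in[\eta,1+\eta]$ with
\begin{equation}\label{eq:approx}
\sum_i\lambda_i\Psi_k(z^i_{f^k})\le\sum_j\mu_jc_{kj}+\delta\ \text{ for all }k,\qquad\sum_i\lambda_i\ell_i(z^i_g)\ge\sum_j\mu_jR(g_j)+\frac\eps2.
\end{equation}

We pass to the limit along an ultrafilter refining the filter of growing fragments and $\delta\to0$. The weights converge to positive limits, again denoted by $\lambda_i,\mu_j$. Let $f\in C_s^n$. Eventually the fragment contains $f$ and all $A_{s,r}f$, $A_{s,r}$, $\Psi_{s,r}$. Then \eqref{eq:approx} bounds $\Psi_{s,r}(A_{s,r}z_f^i)$ uniformly, so $z_f^i$ is bounded by coercivity and \eqref{eq:core}. Hence it has a weak* limit $T_if$.

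Every linear relation is eventually imposed, so the $T_i$ are linear. Weak* closedness gives (P1). If the right-hand side of \eqref{eq:poly} is finite, then $(\Psi,f)$ eventually occurs among the $(\Psi_k,f^k)$, and \eqref{eq:poly} follows from \eqref{eq:approx} by weak* lower semicontinuity. We have found a polymorphism on $C$ with
\[
\sum_i\lambda_iR(T_ig)\ge\sum_i\lambda_i\ell_i(T_ig)\ge\sum_j\mu_jR(g_j)+\frac\eps2,
\]
which contradicts the assumption.
\end{proof}

\begin{prop}\label{prop:key}
Suppose that $R\in\Gamma(X)$ obeys all polymorphisms on a core $C$. For all test data with $g_j\in C_o$ there is $S\in\Rc(\D)$ with $S(g_j)\le R(g_j)+\eps$ and $S\ge\ell_i-\eps$ for all $i,j$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:cert} with $\eps/3$. For $\tau>0$, with $s(f)$ the index of the space of $f$, set
\[
S(u)=\inf\Big\{\sum_k\pi_k\Psi_k(z_{f^k})+\tau\sum_{f\in\F}\sum_r\Psi_{s(f),r}(A_{s(f),r}z_f)\ \Big|\ z\in Z,\ z_g=u\Big\},
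\]
where only those $z$ are admitted for which all terms are defined. Then $S\ge\ell_i-\eps$. The choice $z_f=f_j$ shows that $S(g_j)\le R(g_j)+\eps$ for small $\tau$.

To realize $S$ as a graph, take the root functional $\mI_{\{0\}}$ and one edge with space $\prod_fX_{s(f)}$ and $\Phi z=z_g$. The rows of $\Theta z$ are the $z_{f^k}$, the $A_{s(f),r}z_f$, and the residuals of finitely many equations defining $Z$. At the leaf, the residuals receive $\mI_{\{0\}}$ and the other rows receive the displayed functionals. Each row is the sum of a weak* closed and a weak* continuous operator, so $\Theta$ is weak* closed. Finally, \eqref{eq:core} gives $\|z\|\le c\|\Theta z\|$.
\end{proof}

\begin{teo}[Closure theorem]\label{thm:closure}
Let $\D$ be a dictionary that contains a real-valued functional on each $X_s$. Then $R\in\Gamma(X)$ belongs to $\cl(\D)$ if and only if it obeys all global polymorphisms of $\D$.
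\end{teo}
\begin{proof}
The real-valued functional on $X$ is convex and lower semicontinuous, hence bounded near $0$. By \eqref{eq:poly} and coercivity, every global polymorphism is bounded on $X^n$, and Lemma~\ref{lem:nec} applies. Conversely, $C_s=X_s$ is a core, with identities as the operators in \eqref{eq:core}. The claim follows from Proposition~\ref{prop:key} and Lemma~\ref{lem:mosco}.
\end{proof}

The dictionaries of Section~\ref{sec:ex} contain no functional on $L^p$. For them we apply Proposition~\ref{prop:key} directly, with cores of smooth functions.

\section{Regularization graphs with constant coefficients}\label{sec:const}

On a torus, translations would be polymorphisms of $\D_\psi$. On a bounded domain, Liouville's theorem leaves only multiples of the identity. Call a subspace $C\subset C^\infty(\R^d)|_{\overline\Omega}$ \emph{rich} if it is invariant under differentiation and dense in $C^\infty(\R^d)|_{\overline\Omega}$ for the $C^1$ norm. A rich space, such as $\Pc$, is a core of $\D_\psi$ when used in both $L^p(\Omega)$ and $\M(\Omega)$.

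\begin{lemma}\label{lem:liouville}
For every polymorphism of $\D_\psi$ on a rich space $C$, there are real numbers $t_{ij}$ with $T_{ij}=t_{ij}\Id$.
\end{lemma}
\begin{proof}
By (P1) for the embedding, $T=T_{ij}$ is the same map on both copies of $C$, and it takes values in $L^p(\Omega)$. It commutes with derivatives. From $\lambda_i\Psi_\psi(Tf)\le\mu_j\Psi_\psi(f)$ and coercivity we get $\|Tf\|_1\le c\|f\|_\infty$. Extend $T$ to complex-valued functions in $C(\overline\Omega)$.

Let $e_\zeta(x)=e^{\zeta\cdot x}$ for $\zeta\in\mathbb C^d$. Approximation in $C^1$ gives $\nabla Te_\zeta=\zeta\,Te_\zeta$. Since $\Omega$ is connected, $Te_\zeta=\theta(\zeta)e_\zeta$, and $\theta(\zeta)=|\Omega|^{-1}\int_\Omega e_{-\zeta}Te_\zeta$ is entire.

Let $x\in\overline\Omega$ maximize $|e_\zeta|$ and put $r=(1+|\operatorname{Re}\zeta|)^{-1}$. On $B_r(x)$ we have $|e_\zeta|\ge e^{-1}\|e_\zeta\|_\infty$, and $|\Omega\cap B_r(x)|\ge c'r^d$ because $\Omega$ is Lipschitz. Therefore
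\[
|\theta(\zeta)|\le c\,\frac{\|e_\zeta\|_\infty}{\|e_\zeta\|_1}\le c''(1+|\operatorname{Re}\zeta|)^d.
\]
Thus $\theta$ is a polynomial. It is bounded on $\mathrm{i}\R^d$, hence constant. Exponentials span a dense subspace of $C(\overline\Omega)$, which proves the claim.
\end{proof}

\begin{teo}\label{thm:psi}
Let $\Omega$, $p$ and $\psi$ be as in Section~\ref{sec:ex}. A functional $R\in\Gamma(L^p(\Omega))$ belongs to $\cl(\D_\psi)$ if and only if, for all $t_{ij}\in\R$ and $\lambda_i,\mu_j>0$ such that
\begin{equation}\label{eq:num}
\sum_i\lambda_i\psi\Big(\sum_jt_{ij}a_j\Big)\le\sum_j\mu_j\psi(a_j)\qquad\text{for all }a\in\R^n,
\end{equation}
the same inequality holds for $R$ on $L^p(\Omega)^n$. In particular:
\begin{enumerate}[label=\roman*)]
\item $\cl(\D_{|\cdot|})$ is the set of all seminorms.
\item $\cl(\D_\psi)=\Gamma(L^p(\Omega))$ if and only if, for all $a\in\R$ and $b>0$,
\begin{equation}\label{eq:U}
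\psi(at)\le b\psi(t)\ \text{ for all }t\in\R\qquad\Longrightarrow\qquad0\le a\le\min\{1,b\}.
\end{equation}
\end{enumerate}
\end{teo}
\begin{proof}
Inequality \eqref{eq:num} passes to $\psi^\infty$. Applying it to the densities of $n$ measures, with a common dominating measure for the singular parts, shows that $(t_{ij}\Id)$ is a global polymorphism. Necessity follows from Lemma~\ref{lem:nec}.

For sufficiency, fix test data. Choose a basis $(e_k)$ of the span of the $g_j$, biorthogonal functionals $e_k^*$, and polynomials $q_k$ close to $e_k$. Then $J=\Id+\sum_k\langle e_k^*,\cdot\rangle(q_k-e_k)$ is as close to $\Id$ as we wish, and $Jg_j\in\Pc$. By Lemma~\ref{lem:liouville}, a polymorphism on $\Pc$ is a scalar matrix, and testing with constants gives \eqref{eq:num}. Hence $R\circ J^{-1}$ obeys it. Apply Proposition~\ref{prop:key} to $R\circ J^{-1}$, the points $Jg_j$ and the minorants $\ell_i\circ J^{-1}$, and conclude with Lemma~\ref{lem:mosco}.

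i) For $\psi=|\cdot|$, inequality \eqref{eq:num} is equivalent to $\sum_i\lambda_i|t_{ij}|\le\mu_j$ for all $j$. All seminorms satisfy the corresponding inequalities. Those with $m=n=1$ force absolute homogeneity.

ii) Assume \eqref{eq:U} and \eqref{eq:num}. Taking a single nonzero $a_j$ and a single term on the left gives $t_{ij}\ge0$. Taking all $a_j$ equal gives $\sum_jt_{ij}\le1$. With $\Lambda=\sum_i\lambda_i$, a single nonzero $a_j$ and Jensen's inequality give
\[
\psi\Big(t\sum_i\lambda_it_{ij}/\Lambda\Big)\le(\mu_j/\Lambda)\,\psi(t)\qquad\text{for all }t,
\]
so $\sum_i\lambda_it_{ij}\le\mu_j$. Every $R\in\Gamma(L^p(\Omega))$ therefore satisfies
\[
\sum_i\lambda_iR\Big(\sum_jt_{ij}u_j\Big)\le\sum_{i,j}\lambda_it_{ij}R(u_j)\le\sum_j\mu_jR(u_j).
\]
Conversely, suppose that $R(u)=\int_\Omega\psi_0(u)$ lies in $\cl(\D_\psi)$ and that $\psi(a\,\cdot)\le b\psi$. Then $R(au)\le bR(u)$. The choice $u=1$ gives $a\in[0,1]$, and $u=-1$ then gives $a\le b$.
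\end{proof}

\begin{rem}
The last argument shows that $\psi_0$ satisfies \eqref{eq:U}. So does $e^t-1-t$, as one sees by letting $t\to\pm\infty$. Powers $|t|^q$ and the Huber function do not.
\end{rem}

For seminorms, the auxiliary variables can be traded for higher derivatives. The approximants in the next statement are regularization graphs with one edge, one scalar edge variable and $\Phi=\Id$.

\begin{prop}[A single operator suffices]\label{prop:single}
Let $\Omega$ and $p$ be as in Section~\ref{sec:ex}. Every seminorm $R$ on $L^p(\Omega)$ is a Mosco limit of finite sums $u\mapsto\sum_k\|P_ku\|_\M$, where the $P_k$ are differential operators with constant real coefficients.
\end{prop}
\begin{proof}
In this proof, ``operator'' means such a differential operator. Fix test data. By homogeneity, $N:=\max_i|\langle\phi_i,\cdot\rangle|\le R$. Choose $L_1,\dots,L_n>\operatorname{diam}\Omega$ with irrational pairwise ratios. Let $C^j$ be the space of real trigonometric polynomials with frequencies in $(\pi/L_j)(2\mathbb Z+1)^d$. These frequency sets are disjoint. Each $C^j$ is rich, as one sees by cutting off a smooth function and extending it antiperiodically. By Lemma~\ref{lem:liouville}, $N$ obeys all polymorphisms of $\D_{|\cdot|}$ on $C^j$.

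Choose $h_j\in C^j$ close to $g_j$. Apply Lemma~\ref{lem:cert} to $N$, the single point $h_j$ and the minorants $\pm\phi_i$. For any operator $P$, the family $z_f=Pf$ lies in $Z$. Absorbing the weights and using homogeneity, we obtain finitely many $f_{jk}\in C^j$ with
\begin{equation}\label{eq:single}
\sum_k\|f_{jk}\|_1<R(g_j)+\eps,\qquad\sum_k\|Pf_{jk}\|_1\ge N(Ph_j)\quad\text{for all }P.
\end{equation}
Let $W_j\subset C^j$ be the space belonging to the finitely many frequencies of $h_j$ and the $f_{jk}$. Let $D_j\in W_j$ be the sum of the corresponding exponentials, and let $N\le c\|\cdot\|_1$ on $W_j$. For small $\tau>0$, replacing $h_j$ by $h_j+\tau D_j$ and appending $c\tau D_j$ to the $f_{jk}$ preserves \eqref{eq:single}. So we may assume that every frequency of $W_j$ occurs in $h_j$.

By polynomial interpolation, every real Fourier multiplier on $W=\bigoplus_jW_j$ is induced by an operator. Thus every element of $W_j$ has the form $Ph_j$, and there are operators $P_{jk}$ that map $h_j$ to $f_{jk}$ and vanish on $W_l$ for $l\ne j$. Put $S_0=\sum_{j,k}\|P_{jk}\,\cdot\|_\M$. Since operators commute, \eqref{eq:single} gives $S_0(h_j)<R(g_j)+\eps$ and $S_0\ge N$ on $W$.

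Let $B_l$ be a basis of the operators of order at most $r$ that vanish on $W$, where $r$ is large. Their joint kernel on $\Omega$ is $W$. Indeed, one-variable operators with simple roots confine a solution to exponential sums over a finite grid of frequencies, and an interpolating operator removes the unwanted ones. Also, each derivative of order $r$ agrees on $W$ with an operator of lower order, so $\|u\|_{\mathrm{BV}^r}\le c(\sum_l\|B_lu\|_\M+\|u\|_{W^{r-1,1}})$. Compactness of the embedding $\mathrm{BV}^r\subset W^{r-1,1}$ then gives
\[
\operatorname{dist}_{\mathrm{BV}^r}(u,W)\le c\sum_l\|B_lu\|_\M .
\]
As $S_0$ and $N$ are continuous seminorms on $\mathrm{BV}^r$, the functional
\[
S=S_0+M\sum_l\|B_l\,\cdot\|_\M+\tau\sum_{|\beta|\le r}\|\partial^\beta\,\cdot\|_\M
\]
satisfies $S\ge N$ for large $M$, and $S(h_j)\le R(g_j)+\eps$ for small $\tau>0$. Lemma~\ref{lem:mosco} concludes the proof.
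\end{proof}

\section{Isotropic regularization graphs}\label{sec:iso}

Let $G$ be the compact group of Euclidean isometries that map $\Omega$ onto itself. A functional $R$ is \emph{invariant} if $R(u\circ h^{-1})=R(u)$ for all $h\in G$. A point of $\Omega$ is \emph{free} if it is fixed by no element of $G$ other than the identity.

\begin{prop}\label{prop:rigid}
Suppose that $\Omega$ has a free point. For each tensor type let $T_1,\dots,T_m:\Pc\otimes F\to L^1(\Omega,F)$ be linear maps. Assume that they commute with the gradient and all equivariant maps, and that $\sum_i\|T_iv\|_1\le\|v\|_1$. Then there are signed measures $\nu_i$ on $G$ with $\sum_i\|\nu_i\|\le1$ and
\[
T_iu=\int_Gu\circ h^{-1}\,d\nu_i(h)\qquad\text{for all }u\in\Pc.
\]
\end{prop}
\begin{proof}
We may assume that $0\in\Omega$ is free. Write elements of the Euclidean group $E(d)$ as pairs $(x,Q)$, acting by $y\mapsto x+Qy$. The measure $dx\,dQ$, with $dQ$ the Haar probability on $O(d)$, is bi-invariant. Put $\hat\Omega=\Omega\times O(d)$, so that $G\hat\Omega=\hat\Omega$, and let $r_gf=f(\,\cdot\,g)$ denote right translation. Let $T$ be one of the $T_i$.

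\emph{Step 1: Lifting to the group.}
Let $F_N\subset L^2(O(d))$ be the polynomials of degree at most $N$ in the matrix entries. With the left regular representation, $F_N$ is a tensor type. The inclusions $F_N\subset F_{N+1}$ are equivariant, so $T$ is well defined on polynomials $f(x,Q)$. It maps them to polynomials, because $\nabla^kTf=T\nabla^kf=0$ for large $k$. By density, the $T_i$ extend to $\mathcal L=L^1(\Omega,L^2(O(d)))$, with $\sum_i\|T_if\|_{\mathcal L}\le\|f\|_{\mathcal L}$.

Right translation by $(0,Q_0)$ is a pointwise equivariant map. For $e\in\R^d$, the map $F_N\otimes\R^d\to F_{N+1}$ sending $a\otimes\xi$ to $Q\mapsto a(Q)\,\xi\cdot Qe$ is equivariant as well. Hence $T$ commutes on polynomials with $D_e=Qe\cdot\nabla_x$, and so with the terminating series $r_{(e,I)}=\sum_kD_e^k/k!$. It follows that $T$ commutes on polynomials with all $r_g$. Consequently,
\begin{equation}\label{eq:comm}
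\int\chi\,T(r_gf)=\int(r_g^{-1}\chi)\,Tf
\end{equation}
whenever $\chi$ is bounded and both $\chi$ and $r_g^{-1}\chi$ vanish outside $\hat\Omega$. Here $T$ is applied to restrictions to $\hat\Omega$. Both sides are continuous in $f\in L^2(\hat\Omega\cup\hat\Omega g)$, so \eqref{eq:comm} holds for all bounded measurable $f$ on $E(d)$.

\emph{Step 2: Supports.}
Let $a,b\in\hat\Omega$ with $h=ba^{-1}\notin G$. An isometry of a compact set into itself is onto, and $\Omega$ is the interior of $\overline\Omega$. Thus $h(e)\notin\overline\Omega$ for some $e\in\Omega$. For $g=a^{-1}(e,I)$ we have $ag\in\hat\Omega$, while $bg$ lies outside the closure of $\hat\Omega$. If $\chi$ and $f$ are supported close enough to $a$ and $b$, respectively, then \eqref{eq:comm} gives
\[
\int\chi\,Tf=\int(r_g^{-1}\chi)\,T(r_g^{-1}f)=0.
\]
By a partition of unity, every bounded $f$ with compact support in $\hat\Omega$ satisfies
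\begin{equation}\label{eq:supp}
\supp Tf\subset G\supp f.
\end{equation}
Extend such $Tf$ by zero. If $r_gf$ also has compact support in $\hat\Omega$, then $Tr_gf=r_gTf$ on $E(d)$. Indeed, both sides vanish outside $\hat\Omega\cap\hat\Omega g^{-1}$ by \eqref{eq:supp}, and they agree on this set by \eqref{eq:comm}.

\emph{Step 3: An approximate identity.}
Let $U$ be a compact neighborhood of $I$ in $O(d)$, and let $\chi$ be the characteristic function of $\overline B_\eps\times U$, normalized to have integral $1$. Then $\|\chi\|_{\mathcal L}=|U|^{-1/2}$. Let $G_\eps$ be the set of linear parts of those $k\in G$ with $|k(0)|\le2\eps$.

If $h\supp\chi$ and $h_0\supp\chi$ both meet a fibre $\{y\}\times O(d)$, with $h,h_0\in G$, then $|h_0^{-1}h(0)|\le2\eps$. So each fibre of $G\supp\chi$ has measure at most $|G_\eps U|$. By \eqref{eq:supp} and the Cauchy--Schwarz inequality in each fibre,
\[
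\sum_i\|T_i\chi\|_{L^1(E(d))}\le\big(|G_\eps U|/|U|\big)^{1/2}.
\]
Since $0$ is free, the compact sets $G_\eps U$ decrease to $U$ as $\eps\to0$. Hence there are such functions $\chi_k$, with supports shrinking to the identity, for which $\limsup_k\sum_i\|T_i\chi_k\|_1\le1$. Along a subsequence, $T_i\chi_k$ converges weak* to a measure $\nu_i$. These measures are supported in $G$ and satisfy $\sum_i\|\nu_i\|\le1$.

For $\varphi\in C_c(\hat\Omega)$ we have $\chi_k*\varphi=\int\varphi(g)\,r_g^{-1}\chi_k\,dg$. For large $k$, Step 2 gives $T_i(\chi_k*\varphi)=(T_i\chi_k)*\varphi$. In the limit, $T_i\varphi=\int_G\varphi(h^{-1}\,\cdot\,)\,d\nu_i(h)$. By density this holds on $\mathcal L$, and in particular for functions independent of $Q$.
\end{proof}

\begin{teo}\label{thm:iso}
Let $\Omega$ and $p$ be as in Section~\ref{sec:ex}.
\begin{enumerate}[label=\roman*)]
\item The set $\cl(\Di)$ consists of invariant seminorms. It contains all of them if and only if $\Omega$ has a free point.
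\item If $\Omega$ has a free point, then $\cl(\Di^+)$ is the set of all invariant $R\in\Gamma(L^p(\Omega))$.
\end{enumerate}
\end{teo}
\begin{proof}
An element $h=(x,Q)\in G$ acts on fields by $h\cdot v=\rho(Q)\,v\circ h^{-1}$, and on measures by the corresponding push-forward. This is a global polymorphism of both dictionaries. For $t\ne0$, the map $t\Id$ is one of $\Di$, with $\lambda=1$ and $\mu=|t|$. Lemma~\ref{lem:nec} gives the asserted invariance and homogeneity.

Suppose that $x_0$ is free, and consider a polymorphism on the polynomial fields. For each $j$, apply Proposition~\ref{prop:rigid} to the maps $\lambda_iT_{ij}/\mu_j$. On scalar polynomials we obtain
\[
T_{ij}u=\int_Gu\circ h^{-1}\,d\nu_{ij}(h),\qquad\sum_i\lambda_i\|\nu_{ij}\|\le\mu_j.
\]
An invariant seminorm satisfies
\begin{equation}\label{eq:jensen}
R\Big(\sum_jT_{ij}u_j\Big)\le\sum_j\|\nu_{ij}\|R(u_j)
\end{equation}
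for polynomials $u_j\in\dom R$, and so it obeys the polymorphism.

For $\Di^+$, property (P2) for $\Psi_{\psi_0}$ shows in addition that $\sum_jT_{ij}u_j$ has values in $[0,1]$ on $\Omega$ if all $u_j$ do. The map $h\mapsto h^{-1}x_0$ is injective. By the theorems of Tietze and Weierstrass, every continuous function $G\to[0,1]$ is therefore a uniform limit of functions $h\mapsto u(h^{-1}x_0)$ with such polynomials $u$. Evaluating at $x_0$, we find $\nu_{ij}\ge0$ and $\sum_j\|\nu_{ij}\|\le1$. Jensen's inequality now gives \eqref{eq:jensen} for every invariant $R\in\Gamma(L^p(\Omega))$.

Let $R$ belong to the respective class and fix test data. For $k>\max_i\|\phi_i\|$, the functional $\tilde R=R\,\triangle\,k\|\cdot\|_p$ is continuous, lies in the same class, and satisfies $\ell_i\le\tilde R\le R$. Apply Proposition~\ref{prop:key} to $\tilde R$ and polynomials close to the $g_j$, and conclude with Lemma~\ref{lem:mosco}.

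The necessity of a free point in i) is Proposition~\ref{prop:obs} in the Appendix.
\end{proof}

\begin{rem}
If $G$ is finite, almost every point is free. For $d\in\{2,3\}$, an infinite $G$ contains all rotations about a point or an axis, respectively. It then also contains the reflections through this point or axis, and no point is free. So isotropic universality fails exactly for discs and annuli if $d=2$, and exactly for solids of revolution if $d=3$.
\end{rem}

\section{Bilevel optimization}\label{sec:bil}

Let $Y$ be a separable Hilbert space and $K:L^p(\Omega)\to Y$ be linear and bounded. For $f\in Y$, let $U_R(f)$ be the set of solutions of
\[
\min_{u\in L^p(\Omega)}\ \tfrac12\|Ku-f\|_Y^2+R(u).
\]
For ill-posed problems, Mosco convergence alone does not give convergence of solutions, since equi-coercivity may fail. The graphs of Proposition~\ref{prop:key} can be chosen to avoid this.

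\begin{teo}\label{thm:bilevel}
Let $\Omega$ and $p$ be as in Section~\ref{sec:ex}. Let $\D$ be $\D_{|\cdot|}$, or $\D_\psi$ with \eqref{eq:U}, or, if $\Omega$ has a free point, $\Di$ or $\Di^+$. Let $f$ be a random element of $Y$ with $\E\|f\|^2<\infty$. Let $R\in\cl(\D)$ be such that $U_R(f)=\{u_R(f)\}$ almost surely and $\E\|u_R(f)\|_p<\infty$. Then for every $\eps>0$ there is $S\in\Rc(\D)$ such that $U_S$ has nonempty values and
\[
\E\sup_{u\in U_S(f)}\|u-u_R(f)\|_p\le\eps.
\]
\end{teo}
\begin{proof}
For $R'\in\Gamma(X)$ and $\delta>0$, the problem with regularizer $R'+\delta\|\cdot\|_p$ has a solution, and its norm is at most $\|f\|^2/(2\delta)$. The solution is unique. Indeed, by strict convexity of the norms, two solutions have the same image under $K$ and lie on a common ray. If they were distinct, they would lie in $\ker K$, and comparison with $0$ would force both to vanish. We approximate in three steps, using dominated convergence in each.

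First, let $u_\delta$ be the solution for $R+\delta\|\cdot\|_p$. Comparison with $u_R(f)$ gives $\|u_\delta\|_p\le\|u_R(f)\|_p$ and shows that all weak accumulation points as $\delta\to0$ lie in $U_R(f)$. By uniform convexity, $u_\delta\to u_R(f)$ strongly. Fix a small $\delta$.

Second, by Lemma~\ref{lem:mosco}, $R$ is a Mosco limit of functionals $(R\,\triangle\,k\|\cdot\|_p)+\mI_{\Pc_N}$. After adding $\delta\|\cdot\|_p$, the solutions are bounded, so they converge weakly to $u_\delta$ and the minimal values converge. Each of the three terms of the energy satisfies a $\liminf$ inequality, so the norms converge too, and the convergence is strong. Fix suitable $k$ and $N$.

Third, $\tilde R=(R\,\triangle\,k\|\cdot\|_p)+\delta\|\cdot\|_p$ is continuous. By the proofs of Theorems~\ref{thm:psi} and~\ref{thm:iso}, it obeys all polymorphisms on the polynomial core. Apply Proposition~\ref{prop:key} with tolerance $1/l$ to the first $l$ members of a dense sequence in $\Pc_N$ and of a sequence of affine minorants with supremum $\tilde R$. Require the fragment to contain the derivatives of $g$ up to order $N+1$, in the $L^p$ spaces and in the measure spaces, together with the operators linking them. Then $z_g\in\Pc_N$ for all $z\in Z$.

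The resulting $S_l$ are infinite outside $\Pc_N$ and converge to $\tilde R$ on a dense subset of $\Pc_N$. By convexity, they converge uniformly on bounded subsets of $\Pc_N$ \cite[Theorem 10.8]{Ro}. Hence, for large $l$, we have $S_l(u)\ge\frac\delta2\|u\|_p$ whenever $\|u\|_p\ge1$. So $U_{S_l}(f)$ is nonempty and bounded by $1+\|f\|^2/\delta$. It depends upper semicontinuously on $f$, which ensures measurability. As $l\to\infty$, it converges to the unique solution for $\tilde R+\mI_{\Pc_N}$.
\end{proof}

In particular, let $\hat u$ be an integrable ground truth for the data $f$. If $\psi$ satisfies \eqref{eq:U}, the infimum over $S\in\Rc(\D_\psi)$ of the upper-level objective $\E\sup_{u\in U_S(f)}\|u-\hat u\|_p$ is at most the objective of \emph{any} $R\in\Gamma(L^p(\Omega))$ with unique, integrable reconstructions. This covers finite training sets as well as population risks.

\section{Conclusions}

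Under the assumptions of Theorem~\ref{thm:closure}, the limits of regularization graphs are determined by the polymorphisms of their building blocks. For differential building blocks on bounded Lipschitz domains, computing polymorphisms shows that locality and constant coefficients impose no restriction in the limit. For seminorms, isotropy imposes a restriction beyond the symmetry of the domain exactly when there is no free point.

The proofs use compactness and give no bound on the number of auxiliary variables or the size of the coefficients. We leave open such bounds, as well as the question whether tensors of bounded order suffice in Theorem~\ref{thm:iso}.

\appendix
\section{Appendix}

Without a free point, an average of symmetries with random signs produces cancellation at every point of the domain. Euclidean Radon norms benefit from this cancellation, whereas general invariant seminorms do not.

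\begin{prop}\label{prop:obs}
If $\Omega$ has no free point, then some continuous invariant seminorm on $L^p(\Omega)$ does not belong to $\cl(\Di)$.
\end{prop}
\begin{proof}
Place the barycenter of $\Omega$ at $0$, so that $G\subset O(d)$. Equip $G$ with the operator norm distance and the Haar probability. By the principal orbit theorem \cite[Chapter IV, Section 3]{Br}, there is a closed subgroup $H\subset G$ such that every stabilizer $G_y$ contains a conjugate of $H$, with equality on an open dense set. Fix a ball $B\subset\Omega$ in this set. By assumption, $H\ne\{I\}$. Let $m_y$ and $m_H$ be the Haar probabilities of $G_y$ and $H$, and put
\[
a=m_H(\{I\})\le\tfrac12,\qquad s=m_H(\{|k-I|\le\eps\})\asymp\eps^{\dim H}.
\]
Below, $\eps\to0$ and all constants are independent of $\eps$.

Using small cubes in finitely many charts, choose $O(\eps^{-\dim G})$ functions $b_q:G\to[0,1]$ with the following properties. They are $C/\eps$-Lipschitz and have disjoint supports of diameter at most $\eps$. Moreover, for a fixed $\theta>0$, the set of $g$ such that some $b_q$ equals $1$ on the ball of radius $\theta\eps$ about $g$ has measure at least $3/4$. Let $f=\sum_q\sigma_qb_q$ with independent uniform signs $\sigma_q$, and let $\E$ denote expectation over the signs. For every conjugate $H'$ of $H$, the diameter bound gives
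\begin{equation}\label{eq:cell}
\int_{H'}b_q(gk)\,dk\le s\qquad\text{for all }g\text{ and }q.
\end{equation}

\emph{Step 1: A polymorphism.}
The bounded maps $T_fv=\int_Gf(g)\,g\cdot v\,dg$ commute with all operators of $\Di$. Let $v=\xi\delta_y$ with $\xi\in F$, and let $H'\subset G_y$ be conjugate to $H$. Averaging over cosets gives
\[
\|T_fv\|_\M\le\int_G\Big|\int_{H'}f(gk)\rho(k)\xi\,dk\Big|\,dg.
\]
Since the norm of $F$ is Euclidean, independence and \eqref{eq:cell} yield
\[
\E\Big|\int_{H'}f(gk)\rho(k)\xi\,dk\Big|^2\le|\xi|^2\sum_q\Big(\int_{H'}b_q(gk)\,dk\Big)^2\le s|\xi|^2.
\]
By superposition, $\E\|T_fv\|_\M\le\sqrt s\,\|v\|_\M$ for all measures $v$. So the finitely many $T_f$ form a global polymorphism, and Lemma~\ref{lem:nec} gives
\begin{equation}\label{eq:hidden}
\E\,R(T_fu)\le\sqrt s\,R(u)\qquad\text{for all }R\in\cl(\Di),\ u\in L^p(\Omega).
\end{equation}

\emph{Step 2: Test functions on $G$.}
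Let $\E_y$ denote the mean over $y\in B$, and put $\varphi_f(g)=\E_y\int f(gk)\,dm_y(k)$. Then $|\varphi_f|\le1$ and
\begin{equation}\label{eq:lower}
\E\int_Gf\varphi_f\,dg=\E_y\int_G\int\sum_qb_q(g)b_q(gk)\,dm_y(k)\,dg\ge\tfrac34\,m_H(\{|k-I|\le\theta\eps\}).
\end{equation}
Write $\varphi_f=af+\sum_q\sigma_qp_q$, where $p_q(g)=\E_y\int_{k\ne I}b_q(gk)\,dm_y(k)$. We have $0\le p_q\le s$ and $\sum_qp_q\le1$.

Fix $g$, and suppose that $\supp b_q$ contains a point $gk_0$ with $|k_0-I|\ge\sqrt\eps$. If $b_q(gk)\ne0$ for some $k\in G_y$, then $|k_0y-y|\le\eps|y|$. This confines $y\in B$ to a slab of width $C\sqrt\eps$, so $p_q(g)\le Cs\sqrt\eps$. The remaining $p_q(g)$ sum to at most $m_H(\{0<|k-I|\le\sqrt\eps\})\le C\sqrt\eps$. Together, $\sum_qp_q(g)^2\le Cs\sqrt\eps$.

By Hoeffding's inequality, $|\sum_q\sigma_qp_q(g)|>\frac12\sqrt s\,\eps^{1/8}$ has probability at most $2\exp(-c\eps^{-1/4})$. This sum is $C/\eps$-Lipschitz in $g$. A union bound over a net of size polynomial in $1/\eps$ shows that
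\begin{equation}\label{eq:good}
\|\varphi_f\|_\infty\le a+\sqrt s\,\eps^{1/8}
\end{equation}
with probability $1-o(s)$. Call $f$ \emph{good} if \eqref{eq:good} holds.

\emph{Step 3: The seminorm.}
The functions $g\mapsto\int f(gk)\,dm_y(k)$ are equi-Lipschitz and depend only on $gy$. By the law of large numbers, there are $y_1,\dots,y_M\in B$ with distinct norms such that, for every $f$, the mean of these functions over the $y_l$ is uniformly within $\eps s$ of $\varphi_f$. The orbits $Gy_l$ are disjoint, so there are $\phi_f\in C(\overline\Omega)$ with $\phi_f(gy_l)=\int f(gk)\,dm_{y_l}(k)$. A sufficiently fine mollification $u$ of $M^{-1}\sum_l\delta_{y_l}$ satisfies
\[
|\langle\phi_f,g\cdot u\rangle-\varphi_f(g)|\le2\eps s\qquad\text{for all }f\text{ and }g.
\]
Define the continuous invariant seminorm
\[
R(w)=\max_{f\text{ good}}\ \max_{g\in G}|\langle\phi_f,g\cdot w\rangle|.
\]
Then $R(u)\le a+\sqrt s\,\eps^{1/8}+2\eps s$, and $R(T_fu)\ge\int_Gf\varphi_f\,dg-2\eps s$ for good $f$. If $R\in\cl(\Di)$, then \eqref{eq:hidden} and \eqref{eq:lower} imply
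\[
\tfrac34\,m_H(\{|k-I|\le\theta\eps\})\le a\sqrt s+o(s).
\]
If $H$ is finite, then $s=a$ for small $\eps$, and this reads $\frac34\le\sqrt a+o(1)$, although $\sqrt a\le2^{-1/2}<\frac34$. If $H$ is infinite, then $a=0$ and the left-hand side is at least $cs$. In both cases the inequality fails for small $\eps$.
\end{proof}

\end{document}
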